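# How Many Folds a One-Dimensional Recurrent Network Needs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Casey observed that every deterministic finite automaton (DFA) can be robustly modeled by continuous maps of an interval, one for each input symbol, and left open how complicated these maps must be. We settle the worst case when complexity is measured by laps, that is, by intervals of monotonicity. Suppose that there are at least two symbols and that the map for the symbol $a$ may have $\ell_a$ laps. Then every DFA has a robust model if and only if
$$\sum_a 1/\ell_a\le 1 .$$
In particular, each regular language over a binary alphabet is recognized in real time by a pair of unimodal maps. Over $k\ge2$ symbols, the worst case requires exactly $k$ laps per map. If every symbol permutes the states, unimodal maps suffice over any alphabet. As in Casey's definition, the maps, the noise tolerance and the closed accept and reject regions may depend on the DFA. The lower bounds hold even without noise.

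## 1 General Discussion

Casey (1995) [3], (1996) [4] showed that the diagram of a DFA constrains every recurrent neural network (RNN) that models it. States correspond to disjoint closed subsets of phase space, and in the presence of noise, cycles force attractors. He also made two observations about dimension one. Monotone maps of an interval cannot count modulo three, while arbitrary continuous maps can model any DFA. He therefore proposed varying the shape of one-dimensional maps instead of the number of units, and left the resulting measure of complexity for further study.

We study the most basic coordinate-independent measure of the shape of an interval map, its lap number (see Milnor and Thurston (1988) [13]). The obvious model of an $m$-state DFA gives each state one interval and interpolates, which takes up to $m-1$ laps. Reordering the intervals does not remove the dependence on $m$: we shall see that models of this kind can need $\Omega(\sqrt m)$ laps even over a binary alphabet.

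The main result is that the dependence on $m$ disappears when a state may occupy many intervals. The lap budgets that suffice for all DFA are exactly those satisfying an inequality of the form found by Kraft (1949) [12] for prefix codes. This includes the case of equality, which is the case of two unimodal maps. Our second result locates the source of the cost. Cycles force attractors, but a DFA without transient states never needs more than two laps, whatever its alphabet.

Earlier size bounds for simulating DFA count units, and they grow with $m$; see Alon, Dewdney and Ott (1991) [1], Indyk (1995) [8] and Omlin and Giles (1996) [15]. Koiran, Cosnard and Garzon (1994) [11] and Moore (1998) [14] study computation by low-dimensional systems. The combinatorial work closest to ours concerns automata whose symbols preserve a cyclic or linear order of the states (Eppstein (1990) [5], Ananichev and Volkov (2004) [2], Szykuła (2014) [18]). The linear case corresponds to one increasing lap and one interval per state. We know of no earlier lap bound that holds for all DFA and is independent of the number of states. Techniques borrowed from coding theory and ergodic theory are credited where they are used.

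## 2 Definitions

Let $\mathcal I=[0,1]$, and let $\Sigma$ be an alphabet of $k\ge2$ symbols. Every DFA $\mathcal M=(Q,\Sigma,\delta,s,F)$ is assumed minimal, with all states reachable, and $m=|Q|$. For an input string $w$ we write $w(q)$ for the state reached from $q$ by reading $w$.

The first definition is the one-dimensional case of the definitions in [3].

**Definition 2.1** *Consider continuous maps $f_a:\mathcal I\to\mathcal I$ for $a\in\Sigma$, a continuous initializing map $f_e:\mathcal I\to\mathcal I$, and disjoint closed sets $A,R\subseteq\mathcal I$. For $w=a_1\cdots a_t$ put $f_w=f_{a_t}\circ\cdots\circ f_{a_1}$. These data are a **model** of $\mathcal M$ if, for all $x$ and $w$, the point $f_w(f_e(x))$ lies in $A$ when $\mathcal M$ accepts $w$ and in $R$ otherwise. The model is **robust** if, for some $\epsilon>0$, this remains true when each application of a map is followed by an arbitrary displacement in $\mathcal I$ of size less than $\epsilon$.*

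**Definition 2.2** *A map has **at most $\ell$ laps** if $\mathcal I$ can be cut into at most $\ell$ closed intervals on each of which the map is nondecreasing or nonincreasing. It is **unimodal** if it has at most two laps. A **budget** is a family $(\ell_a)_{a\in\Sigma}$ of positive integers. A model is **within the budget** if each $f_a$ has at most $\ell_a$ laps.*

To distinguish them from input strings, we call finite sequences of states *lists*. Maps of $Q$ act on lists entry by entry. The reversal of $u$ is $\bar u$, and $u^n$ is the concatenation of $n$ copies of $u$. A list is *reduced* if neighboring entries are different. To *reduce* a list is to replace each run of equal entries by one entry.

**Definition 2.3** *We write $u\preceq v$, and say that $u$ **embeds** in $v$, if there is a nondecreasing map $\varphi$ from the positions of $u$ to those of $v$ with $v_{\varphi(i)}=u_i$ for all $i$. The **zigzag** $Z_\ell(c)$ is the list $c\,\bar c\,c\,\bar c\cdots$ with $\ell$ factors.*

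Embedding is transitive. It is preserved by concatenation, by reversal, and by applying a map of $Q$ to both sides. A list and its reduction embed in each other.

**Definition 2.4** *Let $h$ be a function defined on a subset of $Q$. To obtain the **alternation number** $\operatorname{alt}_h(u)$, delete the entries of $u$ outside the domain of $h$ and count the neighboring pairs on which $h$ takes different values.*

Directly from the definitions,
$$u\preceq v\ \Longrightarrow\ \operatorname{alt}_h(u)\le\operatorname{alt}_h(v),\qquad\quad \operatorname{alt}_h(Z_\ell(c))=\ell\operatorname{alt}_h(c). \tag{1}$$
The equality holds because no alternation occurs where two factors of a zigzag meet.

## 3 Results

**Theorem 3.1** *Let $(\ell_a)$ be a budget on an alphabet of at least two symbols, and put $\kappa=\sum_a1/\ell_a$.*

*(i) If $\kappa\le1$, then every DFA over $\Sigma$ has a robust model within the budget.*

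*(ii) If $\kappa>1$, then some DFA over $\Sigma$ has no model within the budget, robust or not.*

We prove (i) in this section and give the DFA for (ii) in Section 4.1. Both arguments begin by translating models into lists.

**Lemma 3.1** *Suppose that a list $c$ contains $s$ and that $a(c)\preceq Z_{\ell_a}(c)$ for every $a$. Then $\mathcal M$ has a robust model within the budget.*

**Proof:** Let $c$ have length $n$. The positions of a zigzag are copies of the positions $1,\dots,n,n,\dots,1,1,\dots$ of $c$. The embedding therefore gives a map $g_a$ of $\{1,\dots,n\}$ into itself with $c_{g_a(i)}=a(c_i)$. Deleting or repeating terms of a sequence cannot increase its number of changes of direction. Hence the differences $g_a(i+1)-g_a(i)$ change sign at most $\ell_a-1$ times, zeros being ignored.

Put $x_i=(2i-1)/(2n)$, and let $J_i$ be the closed interval of radius $1/(4n)$ about $x_i$. Let $f_a$ equal $x_{g_a(i)}$ on $J_i$, be linear between these intervals, and be constant on the two remaining end intervals. It has at most $\ell_a$ laps. Let $f_e$ be the constant $x_i$ for some $i$ with $c_i=s$. Let $A$ be the union of the $J_i$ with $c_i\in F$, and $R$ the union of the others.

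With $\epsilon=1/(8n)$, induction shows that after reading $w$ the system lies in an interval $J_i$ with $c_i=w(s)$. ■

The flat pieces are inessential. The same induction works for any maps of $\mathcal I$ within $1/(8n)$ of the $f_a$ on $\bigcup J_i$. For example, with $\sigma$ the logistic function and $\mu$ large, we may use the network
$$x\longmapsto x_{g_a(1)}+\sum_{i=1}^{n-1}\bigl(x_{g_a(i+1)}-x_{g_a(i)}\bigr)\,\sigma\bigl(\mu(x-i/n)\bigr),$$
whose values are convex combinations of the $x_i$. This map also has at most $\ell_a$ laps. Indeed, $\sigma'$ is a Pólya frequency function, so for increasing $t_i$ the sum $\sum d_i\sigma'(x-t_i)$ changes sign at most as often as the sequence $(d_i)$ (Schoenberg (1951) [17], Karlin (1968) [9]). Thus our upper bounds hold for logistic networks with one hidden layer, one recurrent variable, and output weights selected by the input symbol.

**Lemma 3.2** *Suppose that $\mathcal M$ has a model within the budget. Then there is a reduced list $c$, containing every state, such that each $a(c)$ embeds in $Z_{\ell_a}(c)$ or in $Z_{\ell_a}(\bar c)$. Consequently, for every $h$ and every string $w=a_1\cdots a_t$,*
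$$\operatorname{alt}_{h\circ w}(c)\le\ell_w\operatorname{alt}_h(c),\qquad\text{where }\ \ell_w=\ell_{a_1}\cdots\ell_{a_t}. \tag{2}$$

**Proof:** We use the sets of [3, Theorem 3.1]. Let $X_q$ consist of the points $x$ such that, for every $w$, the point $f_w(x)$ lies in $A$ if $w(q)\in F$ and in $R$ otherwise. These sets are closed by continuity, nonempty by reachability, and disjoint by minimality. Also $f_a(X_q)\subseteq X_{a(q)}$. Give the points of $X_q$ the label $q$.

Distinct sets $X_q$ are a positive distance apart. So there is a longest sequence $x_1<\dots<x_n$ of labeled points in which neighbors have different labels. Let $c$ be its list of labels.

The labels of any finite nondecreasing sequence of labeled points embed in $c$. To see this, merge that sequence with the $x_i$. The reduced list of the merged sequence contains $c$ as a subsequence, so by maximality it equals $c$. In particular, $c$ contains every state.

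Now cut $\mathcal I$ into at most $\ell_a$ laps of $f_a$, alternating in direction. The labels of the points $f_a(x_i)$ form $a(c)$. Those coming from a nondecreasing lap embed in $c$, and those coming from a nonincreasing lap embed in $\bar c$. This proves the first claim. By (1), it gives (2) for a single symbol, and induction gives (2) in general. ■

We call the length $n$ of this list the number of *clusters* of the model.

We now prepare the construction for part (i). The phase space will be a row of *sites*, each divided into slots indexed by binary strings that we call *tapes*. Each input symbol consumes one bit of the tape, which helps to select the next site. After $t$ steps, a slot may have received the contents of $2^t$ slots. When its tape runs out, its contents must fit into the slots with full tapes. We shall show that contents can be made to grow at a rate strictly below 2, while the number of full tapes can be made to grow at a rate as close to 2 as we wish.

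Assume $\kappa\le1$. Since $k\ge2$, every $\ell_a$ is at least 2. Put $L=\prod_a\ell_a$. Arrange $0,\dots,L-1$ in a circle and lay off successive arcs, one of $2L/\ell_a$ points for each symbol $a$. Each arc has at most $L$ points, and their total length is at most $2L$. Hence no point lies in more than two arcs.

Extend the arc of $a$ to a set $E_a\subseteq\mathbb Z$ invariant under the reflection $\rho(j)=-1-j$ and under translation by $2L$. Each integer lies in at most two of these sets, and $E_a$ has exactly $2L/\ell_a$ elements in each interval $[iL,(i+1)L)$. Let $\psi_a:\mathbb Z\to E_a$ be the increasing bijection taking 0 to the least nonnegative element of $E_a$. Then
$$\psi_a\bigl([0,2n)\bigr)\subseteq[0,\ell_an)\qquad\text{whenever $L$ divides $n$}. \tag{3}$$

The integers are our sites. For $j\in E_a$, the *$a$-parent* of $j$ is $p_a(j)=\lfloor\psi_a^{-1}(j)/2\rfloor$. Since $\psi_a$ commutes with $\rho$ and $\psi_a(i+4L/\ell_a)=\psi_a(i)+2L$, we have
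$$p_a(\rho(j))=\rho(p_a(j)),\qquad p_a(j+2L)=p_a(j)+2L/\ell_a. \tag{4}$$
Put $P_t=(2L)^{t+1}$.

**Lemma 3.3 (The Merging Lemma)** *There are constants $C>0$ and $1<\theta<2$, and nonempty lists $V_t(j)$ for $t\ge0$ and $j\in\mathbb Z$, such that:*

*(a) all $V_0(j)$ are the same list, which contains every state;*

*(b) $a\bigl(V_t(p_a(j))\bigr)\preceq V_{t+1}(j)$ whenever $j\in E_a$;*

*(c) $V_t(\rho(j))=V_t(j)=V_t(j+P_t)$;*

*(d) $V_t(j)$ has length at most $C\theta^t$.*

For a binary string $y$, let $y^*$ be the string obtained by exchanging 0 and 1. For a set $K$ of strings, let $K^*=\{y^*:y\in K\}$.

**Lemma 3.4 (The Marker Lemma)** *For all $C>0$ and $1<\theta<2$ there are integers $r,T\ge1$ and a set $K$ of at least $2C\theta^T$ binary strings of length $T$ with the following property. Every string of $K$ begins with $10^r$, and no proper suffix of a string of $K\cup K^*$ does.*

Both lemmas are proved in the appendix.

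**Proof of Theorem 3.1(i):** Take the lists of Lemma 3.3, and then the set $K$ of Lemma 3.4. The palindromes $W_t(j)=V_t(j)\overline{V_t(j)}$ again satisfy (a), (b) and (c). Write $W_0$ for the common value of the $W_0(j)$. Since $W_0$ contains every state and $W_T(j)$ has length at most $|K|$,
$$W_T(j)\preceq W_0^{\,|K|}\qquad\text{for every } j. \tag{5}$$

*The tapes.* Let $Y$ be the set of nonempty suffixes of strings in $K\cup K^*$. For any binary string $y$, let $\nu(y)$ be the number with binary expansion $0.y1$. The function $\nu$ is injective, takes the value $1/2$ on the empty string, and satisfies
$$\nu(by)=\frac{b+\nu(y)}2\quad(b\in\{0,1\}),\qquad\nu(y^*)=1-\nu(y).$$
Let $\Delta=[\frac12,\frac12+2^{-r-1})$. A nonempty string $y$ has $\nu(y)\in\Delta$ exactly when it begins with $10^r$. By Lemma 3.4,
$$\{y\in Y:\nu(y)\in\Delta\}=K. \tag{6}$$

*The list.* A *slot* is a pair $(j,y)\in\mathbb Z\times Y$, and its content is $W_{T-|y|}(j)$. Order the slots by $j+\nu(y)$. Let $B(j)$ be the concatenation, in this order, of the contents of the slots at site $j$.

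The map $y\mapsto y^*$ reverses the order of $Y$ and preserves lengths, so $B(j)$ is a palindrome. Put $n=P_T/2$, which is a multiple of $L$. Since each $P_t$ with $t\le T$ divides $P_T$, property (c) gives $B(2n-1-j)=B(j)=B(j+2n)$. Hence the list $c=B(0)\cdots B(n-1)$ satisfies
$$Z_\ell(c)=B(0)B(1)\cdots B(\ell n-1)\qquad\text{for every }\ell. \tag{7}$$
It contains $W_0$, and therefore contains $s$.

*The embedding.* Fix $a$. Consider a slot $(j,y)$ with $0\le j<n$. Write $y=by'$ with $b\in\{0,1\}$, and put $j'=\psi_a(2j+b)$. Then $p_a(j')=j$, so (b) gives
$$a\bigl(W_{T-|y|}(j)\bigr)\preceq W_{T-|y'|}(j').$$
If $y'$ is nonempty, the right side is the content of the slot $(j',y')$, which we take as the destination of $(j,y)$. If $y'$ is empty, we take as the destination all the slots $(j',z)$ with $z\in K$. These are consecutive by (6), and the right side embeds in their joint content by (5).

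It remains to check that destinations are disjoint and occur in the same order as their sources. Since
$$2\bigl(j+\nu(y)\bigr)=(2j+b)+\nu(y')$$
and $\psi_a$ is strictly increasing, the sources are ordered lexicographically by the pairs $(j',\nu(y'))$. This settles the case of different sites $j'$. Within one site, a nonempty $y'$ has length less than $T$, so $\nu(y')\notin\Delta$ by (6). Its slot therefore precedes all the slots indexed by $K$ if $\nu(y')<1/2$, and follows all of them if $\nu(y')>1/2$. The empty string has value $1/2$, so the order is preserved here too.

By (3), every destination has $0\le j'<\ell_an$. Thus (7) gives $a(c)\preceq Z_{\ell_a}(c)$, and Lemma 3.1 completes the proof. ■

In the terminology of [3], a state is transient for a symbol if it lies on no cycle of that symbol. A DFA has no transient states exactly when every symbol permutes $Q$. Such a DFA can force arbitrarily many attractors, by [3, Theorem 3.2], but it cannot force a second fold.

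**Theorem 3.2** *If every symbol permutes the states of $\mathcal M$, then $\mathcal M$ has a robust model in which every map is unimodal, whatever the size of the alphabet.*

The proof improves a matching by a fixed amount at each of many nested scales. This idea comes from the theory of loosely Bernoulli processes; see Ornstein, Rudolph and Weiss (1982) [16]. There a small fraction of entries may go unmatched, whereas we must embed every entry.

**Proof:** Let $G$ be the permutation group generated by the symbols. Call $(u,p,q)$ *good* if $u$ is a palindrome containing every state, $p$ and $q$ are positive integers, and
$$g(u)^q\preceq u^p\qquad\text{for all } g\in G.$$
For any such palindrome, $(u,|u|,1)$ is good. If a good triple has $p/q\le2$, then $c=u^q$ satisfies $g(c)\preceq u^{2q}=Z_2(c)$, and Lemma 3.1 applies. Put $H=4|G|+2$. It suffices to turn a good triple with ratio $\lambda=p/q>2$ into one with ratio at most $\lambda-1/H$.

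Call a copy of $x(u)$, for $x\in G$, a *unit of type $x$*. Put $N=pq$. Let $v$ be the concatenation of the lists $x(u)^N$ over all $x\in G$, and set
$$u'=v\;u^{(2|G|+2)N}\;\bar v .$$
This is a palindrome made of $HN$ units. Fix $g\in G$. The middle factor of $g(u')$ is a long run of $(H/2+1)N$ units of type $g$.

We embed successive copies of $g(u')$, the source, in successive copies of $u'$, the target, working from left to right with two kinds of move.

- An *ordinary move* embeds the next $q$ source units in the next $p$ target units.
- A *cheap move* embeds the next $N$ source units in the next $N$ target units, when all of these have type $g$.

The number of source units used is always a multiple of $q$, and the number of target units used is always a multiple of $p$. Types change only at multiples of $N$. An ordinary move therefore involves one source type $x$ and one target type $y$. It is always possible: apply $y$ to the relation $(y^{-1}x)(u)^q\preceq u^p$.

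In each copy of $g(u')$, make ordinary moves until the long run begins. Continue with ordinary moves until the target reaches the start of a factor $g(u)^N$ of a copy of $v$. This wait uses fewer than $HN$ target units, hence fewer than $HN/2$ source units. At least $N$ units of the long run remain, so we can make one cheap move. Finish the copy with ordinary moves.

Each copy of $g(u')$ thus uses exactly $p'=\lambda(H-1)N+N$ target units. So $HN$ copies of $g(u')$ embed in $p'$ copies of $u'$, and $(u',p',HN)$ is good. Its ratio is $\lambda-(\lambda-1)/H\le\lambda-1/H$. ■

Our last theorem in this section takes the number of states into account. Let $\Lambda(m,k)$ be the least $\ell$ such that every DFA with at most $m$ states over $k$ symbols has a robust model with at most $\ell$ laps per map.

**Theorem 3.3** *For $m,k\ge2$,*
$$\tfrac18\min(m,k)<\Lambda(m,k)\le\min(m-1,k).$$
*For each $k\ge2$, we have $\Lambda(m,k)=k$ for all sufficiently large $m$.*

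**Proof:** The interpolation in Lemma 3.1, with one interval for each state, uses at most $m-1$ laps. The constant budget $k$ has $\kappa=1$, and the constant budget $k-1$ has $\kappa>1$. Theorem 3.1 therefore gives the other upper bound and the last assertion. The lower bound is proved in Section 4.2. ■

## 4 Examples

In each example we suppose that a model exists, take the list $c$ of Lemma 3.2, and write $\operatorname{alt}_h$ for $\operatorname{alt}_h(c)$.

### 4.1 Example 1

This example proves Theorem 3.1(ii). The automaton holds one bit, records a long input string, and then uses a short input string to select one bit of its record. As in Karush's (1961) [10] proof of the Kraft–McMillan inequality, the contradiction comes from raising $\kappa$ to a high power.

Suppose $\kappa>1$, and put $\lambda=\sum_a\ell_a$. Choose $S\ge2$ so large that $T=k^{S-1}$ satisfies
$$\kappa^T>\lambda^S. \tag{8}$$
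Since $2k^T\le2^{kT}=2^{k^S}$, we can assign distinct tables $\tau_{b,w}:\Sigma^S\to\{0,1\}$ to the pairs $(b,w)\in\{0,1\}\times\Sigma^T$.

The states lie on levels $0,\dots,T+S-1$, which are visited cyclically.

- A state on level $i<T$ is a pair $(b,w)\in\{0,1\}\times\Sigma^i$. The symbol $a$ takes it to $(b,wa)$, or to $\tau_{b,wa}$ if $i=T-1$.
- A state on level $T+i$, for $0\le i<S$, is a table $\tau:\Sigma^{S-i}\to\{0,1\}$. The symbol $a$ takes it to the table $v\mapsto\tau(av)$.

A table on $\Sigma^0$ is a bit, which we identify with a state on level 0. The bit 0 is the initial state and the bit 1 is the only final state. Unreachable states are discarded.

The final state is reachable, because the distinct tables $\tau_{0,w}$ cannot all vanish. Hence it is reachable from every state, and the lengths of the strings that reach it determine that state's level modulo $T+S$. Two different states on the same level lead to different bits when the round is suitably completed. So the DFA is minimal.

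Let $\beta$ be the identity on level 0, let $\iota$ be the identity on level $T$, and let $\iota_w$ be the identity on $\{\tau_{0,w},\tau_{1,w}\}$. Since $c$ contains every state, $\operatorname{alt}_\beta\ge1$. Obtain $c'$ from $c$ by deleting the entries off level $T$ and reducing. Its length is $\operatorname{alt}_\iota+1$.

For $w\in\Sigma^T$, the function $\iota_w\circ w$ is defined exactly on level 0 and separates its two states. So (2) gives $\operatorname{alt}_{\iota_w}\ge\operatorname{alt}_\beta/\ell_w$. At least $\operatorname{alt}_{\iota_w}+1$ entries of $c'$ lie in the domain of $\iota_w$, and these domains are disjoint. Therefore
$$\operatorname{alt}_\iota\ \ge\sum_{w\in\Sigma^T}\operatorname{alt}_{\iota_w}\ \ge\ \kappa^T\operatorname{alt}_\beta .$$

For $v\in\Sigma^S$, the function $\beta\circ v$ is defined exactly on level $T$ and sends $\tau$ to $\tau(v)$. Neighboring entries of $c'$ differ at some $v$. Using (2) again,
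$$\operatorname{alt}_\iota\ \le\sum_{v\in\Sigma^S}\operatorname{alt}_{\beta\circ v}\ \le\ \lambda^S\operatorname{alt}_\beta .$$
These two inequalities contradict (8). ■

### 4.2 Example 2

This example proves the lower bound in Theorem 3.3. It shows that when the alphabet is as large as the state set, the obvious model is optimal in the worst case up to a constant factor.

Let $2^d$ be the largest power of two not exceeding $\min(m,k)$, and take $Q=\mathbb F_2^d$. Identify $2^d$ of the symbols with the vectors $a\in\mathbb F_2^d$, acting by
$$a(x)=(a_1,\dots,a_{d-1},\langle a,x\rangle).$$
Any remaining symbols act as the identity. The initial state is $s=(0,\dots,0,1)$, and the final states are those with last coordinate 1. Every state is reachable because $a(s)=a$. The DFA is minimal because linear forms separate points.

Suppose that each map has at most $\ell$ laps, and let $n\ge2$ be the length of $c$. For $a\in\mathbb F_2^d$, let $h_a$ be the last coordinate, restricted to the two states that agree with $a$ in the other coordinates. If these two states occur $n_a$ times in $c$ altogether, then $\operatorname{alt}_{h_a}\le n_a-1$. Also $\sum_an_a=2n$.

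The function $h_a\circ a$ is the linear form $\langle a,\cdot\rangle$ on all of $Q$. Each neighboring pair of $c$ is separated by exactly half of these forms. By (2),
$$2^{d-1}(n-1)=\sum_{a\in\mathbb F_2^d}\operatorname{alt}_{h_a\circ a}\le\ell\,(2n-2^d)\le2\ell\,(n-1).$$
Hence $\ell\ge2^{d-2}>\min(m,k)/8$. ■

### 4.3 Example 3

Casey's counter modulo three shows that two laps cannot be lowered to one in Theorem 3.2. In our notation the argument is as follows. If $a$ permutes $Q$ and $f_a$ is monotone, then $a(c)$ is reduced, has the same length as $c$, and embeds in $c$ or $\bar c$. It therefore equals $c$ or $\bar c$. In either case $a(a(c))=c$, so $a$ has no cycle of length three.

## 5 DFA Extraction

A robustly modeled DFA can be extracted from a sufficiently fine partition of phase space [3, Theorem 5.1]. In dimension one, a partition into intervals that separates the sets $X_q$ needs at least as many cells as the model has clusters. Our constructions give each state many clusters, and a counting argument shows that some splitting of states is unavoidable.

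**Theorem 5.1** *For all $m\ge2$ and $\ell\ge1$ there is an $m$-state DFA over $\{0,1\}$ such that every model of it with at most $\ell$ laps per map has at least*
$$\frac{m\log m}{2\log(9(\ell+1))}$$
*clusters.*

Thus modeling all binary $m$-state DFA with one cluster per state requires $\ell\ge\sqrt m/9-1$. Unimodal models always exist, but in the worst case they have $\Omega(m\log m)$ clusters.

**Proof:** Let $Q=\mathbb Z/m\mathbb Z$, with 0 as the initial state and the only final state. Let the symbol 0 add one, and let the symbol 1 act by an arbitrary map of $Q$. These $m^m$ automata are minimal and pairwise nonisomorphic, so their languages are distinct.

Suppose that each has a model with at most $\ell$ laps per map and at most $n$ clusters. If a model has $n'$ clusters, the embeddings of Lemma 3.2 give maps $g_0,g_1$ of $\{1,\dots,n'\}$ with $c_{g_a(i)}=a(c_i)$. Each is specified by an orientation of the zigzag and a nondecreasing map from $n'$ positions to $\ell n'$ positions. So each has at most
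$$2\binom{(\ell+1)n'}{n'}\le2\bigl(3(\ell+1)\bigr)^{n'}$$
possibilities. These two maps, together with the set of positions labeled 0, determine the language. Summing over $n'\le n$,
$$m^m\le4n\,2^n\bigl(3(\ell+1)\bigr)^{2n}\le\bigl(9(\ell+1)\bigr)^{2n}.$$
Hence the automata cannot all have models with fewer clusters than the stated bound. ■

## 6 Conclusions

In dimension one, the number of laps needed to model all DFA is determined by the alphabet, through the inequality $\sum1/\ell_a\le1$. This fixes how far Casey's argument against monotone maps can be extended. Over a binary alphabet, no feature of a state diagram rules out unimodal maps. Over larger alphabets there are obstructions, but all of them require transient states.

Our upper bounds concern laps, and do not give models with few parameters or a uniform noise tolerance. The accept region is a union of many intervals, and the tolerance is inversely proportional to the length of the list. It remains open whether every binary DFA has a unimodal model with a number of clusters polynomial in $m$.

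## 7 Appendix

**Proof of Lemma 3.3 (The Merging Lemma):** Concatenating the images of the parents' lists would give (d) with $\theta=2$. We save a fixed fraction every few steps by shuffling the lists so that equal entries become neighbors.

*Sources.* We first give each site $j$ exactly two sources $(\alpha_0(j),\pi_0(j))$ and $(\alpha_1(j),\pi_1(j))$, each consisting of a symbol and a site. Fix an order on $\Sigma$ and a symbol $a_0$. Take the pairs $(a,p_a(j))$ with $j\in E_a$ in the order of their symbols, and fill any vacancy with $(a_0,j)$. The functions $\alpha_b$ are invariant under $\rho$ and under translation by $2L$. By (4),
$$\pi_b(\rho(j))=\rho(\pi_b(j)),\qquad\pi_b(j+P_{t+1})\equiv\pi_b(j)\pmod{P_t}. \tag{9}$$

*Recipes.* Fix $D\ge2$ with $2^D>m$, and put $\eta=4^{-D}/2$. A *recipe* specifies, for each $i=1,\dots,D$, a pattern for shuffling two lists of length $2^{i-1}$ into one list, preserving the order within each.

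Given a recipe and a single state $U_0(j)$ at every site, define $U_i(j)$ by shuffling
$$\alpha_0(j)\bigl(U_{i-1}(\pi_0(j))\bigr)\quad\text{and}\quad\alpha_1(j)\bigl(U_{i-1}(\pi_1(j))\bigr)$$
according to the $i$th pattern. The entries of $U_D(j)$ are indexed by paths $z\in\{0,1\}^D$, where $z_i$ records the source used at step $i$. The state in the entry indexed by $z$ does not depend on the recipe. Its position depends only on $z$ and the recipe.

For distinct paths $z,z'$, some recipe makes their entries neighbors. Let $i$ be the last index at which the paths differ, and choose the earlier patterns arbitrarily. At step $i$ the two entries lie in opposite lists of one shuffle, so we can choose a pattern that places them side by side. Let all later patterns be concatenations, which keep them side by side.

Fix one such recipe for each unordered pair of paths. A *random recipe* is the one belonging to a uniformly chosen pair. Since $2^D>m$, at any given site two paths carry the same state. There are fewer than $4^D$ pairs. So for every assignment $U_0$ and every $j$, a random recipe gives $U_D(j)$ two equal neighbors with probability at least $2\eta$.

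*The lists.* Define integers $N_{h+1}=\lfloor(2^D-\eta)N_h\rfloor$, so that $N_h\ge2^hN_0$. Since $\log P_{(h+1)D}$ grows linearly in $h$, we can choose $N_0\ge m$ so large that
$$P_{(h+1)D}\exp(-2\eta^2N_h)<1\qquad\text{for every } h\ge0. \tag{10}$$
Let every $V_0(j)$ list the states once each, in a fixed order.

Suppose that the lists have been defined up to time $t=hD$, and that every $V_t(j)$ has length at most $N_h$. Pad each $V_t(j)$ to length exactly $N_h$ by repeating its last entry. For each position $x=1,\dots,N_h$, choose a random recipe independently. Run it with $U_0^x(j)$ equal to the $x$th entry of the padded list at site $j$, and put
$$V_{t+i}(j)=U_i^1(j)\,U_i^2(j)\cdots U_i^{N_h}(j),\qquad1\le i\le D.$$
For every choice of recipes, (b) follows by concatenating the embeddings given by the shuffles. Property (c) holds for each $U_i^x$ separately, with period $P_{t+i}$, by (9) and induction on $i$. It therefore holds for $V_{t+i}$.

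Fix $j$. The number of positions $x$ for which $U_D^x(j)$ has two equal neighbors is a sum of $N_h$ independent indicators, with mean at least $2\eta N_h$. By Hoeffding's inequality [7], it is less than $\eta N_h$ with probability at most $\exp(-2\eta^2N_h)$. This event depends only on $j$ modulo $P_{t+D}$. By (10), some choice of recipes avoids it at every site.

Make that choice, and replace each $V_{t+D}(j)$ by its reduction. This preserves (b) and (c) and removes at least $\eta N_h$ of the $2^DN_h$ entries. The new length is therefore at most $N_{h+1}$, and the induction continues. Property (d) holds with $\theta=(2^D-\eta)^{1/D}$ and $C=2^DN_0$. ■

**Proof of Lemma 3.4 (The Marker Lemma):** This is a standard synchronizing-prefix construction, going back to Gilbert (1960) [6]. Choose $d\ge2$ with $2^d-2>\theta^d$, and put $r=2d$. Let $K$ consist of the strings $10^rz$ in which $z$ is a concatenation of $h$ nonconstant binary blocks of length $d$. Then $T=r+1+hd$ and $|K|=(2^d-2)^h$. So $|K|\ge2C\theta^T$ when $h$ is large.

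Any $r$ consecutive positions of $z$ include a whole block, so neither $z$ nor $z^*$ contains $0^r$. An occurrence of $10^r$ in $10^rz$, other than the initial one, would have all its zeros in $z$. An occurrence in the complementary string $01^rz^*$ would have all its zeros in $z^*$. Both are impossible. ■
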